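\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\title{\LARGE \bf On the Distance from the Minimizer of a Sum of Convex Functions\\ to the Convex Hull of Their Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimizer of a sum of multivariate convex functions can lie outside the convex hull of the individual minimizers. We study how far outside it can lie when the functions come from an arbitrary translation-invariant class of differentiable strictly convex functions. First, we show that it is enough to examine three functions. If the minimizer of every weighted sum of three members is within relative distance $\eps\le 1/100$ of the hull, then the same holds for any number of members with $16\eps$ in place of $\eps$, regardless of the dimension and the condition numbers. Two functions are not enough, and some threshold on $\eps$ is necessary. Second, we characterize the classes with small $\eps$, in dimension $n\ge3$ and for bounded condition number. Up to dimension-free factors, $\eps$ equals an explicit two-point measure of asymmetry. When it is small, every sublevel set is within a factor $n^{O(\eps)}$ of an ellipsoid, and this exponent has the optimal order. The same estimates hold for Fermat--Weber points in every smooth strictly convex normed space of dimension at least three.
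\end{abstract}

\section{Introduction}
In distributed optimization, a group of nodes seeks the minimizer of a sum of convex functions, each of which is known to one node. The convex hull of the local minimizers plays a special role in this problem. Averaging the local solutions produces a point of this hull, and so does running a Byzantine vector consensus protocol on them \cite{VG}. For functions of one variable, the hull is exactly the set of minimizers of the weighted sums of the local functions, a fact that underlies the guarantees for resilient scalar optimization in \cite{SG,SV}.

For functions of several variables, the minimizer of the sum can leave the hull. Kuwaranancharoen and Sundaram \cite{KS18,KS23} pointed this out and described the region of possible minimizers for two strongly convex functions under a gradient bound, leaving sums of more functions as an open direction. For the class of all functions with given smoothness and strong convexity parameters, Hendrickx and Rabbat \cite{HR} bounded the region and Zamani, Glineur and Hendrickx \cite{ZGH} determined it. These results concern specific classes, and conditioning alone does not explain when the hull is a good estimate. For instance, the minimizer of a sum of translates of one quadratic function is always in the hull, however badly that function is conditioned.

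Location theory supplies an exact answer when the functions are distances in a common norm. In the plane, some minimizer always lies in the hull \cite{WH}. In dimension three or more, this holds only for Euclidean norms \cite{Durier,BFS,MSW,MSY}. That theorem is related to Blaschke's characterization of ellipsoids, for which Gruber \cite{Gruber} proved a stability version. An exact characterization, however, does not say whether a small violation for a few functions can grow as the network and the dimension grow.

In this paper, {\bf we aim to determine when the minimizer of a sum of arbitrarily many convex functions stays close to the convex hull of the local minimizers, with the correct dependence on the dimension.} For translation-invariant classes of differentiable strictly convex functions, we prove that a sufficiently small violation for three functions grows by at most a factor of $16$. For well-conditioned classes and for smooth strictly convex norms, in dimension at least three, we determine the violation up to constant factors and prove a stability theorem of optimal order. To our knowledge, these estimates are new even for norms.

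\section{Notation and Preliminaries}
Sets: The Euclidean norm on $\R^n$ is $\|\cdot\|$, the standard basis vectors are $e_k$, and $\bar{\mathcal B}_R$ is the closed ball of radius $R$ about the origin. We write $[u,v]$ for a segment, $\conv$ for the convex hull, $d(x,\mathcal E)$ for the distance from a point to a set, and $\Delta_m$ for the set of probability vectors in $\R^m$. The letter $C$ and the constants implied by $O(\cdot)$ in the proofs are absolute, and may change from line to line.

Functions: A \emph{class} is a nonempty set $\F$ of differentiable strictly convex functions on $\R^n$ that is closed under translations of the argument, and in which each member $f$ has a minimizer $x_f^*$. Such functions are continuously differentiable and coercive. The class has \emph{condition number at most $\kappa$} if each member is $\sigma$-strongly convex with $L$-Lipschitz gradient for some $\sigma,L$ with $L/\sigma\le\kappa$.

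Convex Bodies: A \emph{body} is a compact strictly convex set $K\subset\R^n$ with the origin in its interior. Its support function $h_K(y)=\max_{v\in K}y^Tv$ is continuously differentiable for $y\neq0$, and $\psi_K(y)\triangleq\nabla h_K(y)$ is the point of $K$ with outer normal $y$. We call $K$ \emph{$\Lambda$-ellipsoidal} if $\mathcal E\subseteq K\subseteq\Lambda\mathcal E$ for an ellipsoid $\mathcal E$ centered at the origin. Equivalently, $h_K\le|\cdot|\le\Lambda h_K$ for some norm $|\cdot|$ induced by an inner product.

We use two classical facts \cite{Thompson}. By John's theorem, every norm on a $k$-dimensional space is within a factor $\sqrt k$ of an inner product norm. By Go\l\k{a}b's theorem, half of the unit circle of a normed plane has length at most $4$ in that norm.

\section{Problem Statement}
Let $f_1,\ldots,f_m\in\F$ have minimizers $x_1^*,\ldots,x_m^*$. Define
\begin{align*}
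\mathcal H&\triangleq\conv\{x_1^*,\ldots,x_m^*\},\\
\mathcal P&\triangleq\Big\{\arg\min_x\textstyle\sum_i\omega_if_i(x):\ \omega\in\Delta_m\Big\}.
\end{align*}
In particular, $\mathcal P$ contains the minimizer of $f_1+\cdots+f_m$. The \emph{escape ratio} $\eps_m=\eps_m(\F)$ is the least nonnegative number such that
\begin{equation}
d(x,\mathcal H)\le\eps_m\max_i\|x-x_i^*\| \label{eq:escape}
\end{equation}
for all $f_1,\ldots,f_m\in\F$ and all $x\in\mathcal P$. We have $\eps_2\le\eps_3\le\cdots\le1$. If $\eps_m<1$ and $D$ is the diameter of $\mathcal H$, then $\max_i\|x-x_i^*\|\le d(x,\mathcal H)+D$ gives
\begin{equation}
d(x,\mathcal H)\le\frac{\eps_m}{1-\eps_m}\,D. \label{eq:diam}
\end{equation}

\subsection{Problem 1}
Carath\'eodory's theorem shows that $\eps_m\le\eps_{n+1}$ for all $m$, which is of little use in high dimension. The first problem is to bound every $\eps_m$ using a fixed number of functions, with constants that depend on neither $n$ nor $\F$.

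\subsection{Problem 2}
The second problem is to characterize the classes whose escape ratios are small. Call a pair $(v,g)$ of nonzero vectors \emph{admissible} if $g$ is a positive multiple of $\nabla f(x_f^*+v)$ for some $f\in\F$. For the translates of a quadratic function, $g^Tv'$ and $g'^Tv$ have the same sign for any two admissible pairs $(v,g)$ and $(v',g')$. We define the \emph{asymmetry} $\beta\in[0,1]$ of $\F$ as the least nonnegative number such that
\begin{equation}
\|v\|\le\|v'\|,\ \ g^Tv'\le0\ \ \Rightarrow\ \ g'^Tv\le\beta\|g'\|\|v'\| \label{eq:beta}
\end{equation}
for all admissible $(v,g)$ and $(v',g')$. We wish to compare $\eps_m$ with $\beta$, and with the distance from the sublevel sets of the members of $\F$ to ellipsoids.

\subsection{A Preview of the Solution}
Theorem~\ref{thm:three} states that $\eps_m\le16\eps_3$ whenever $\eps_3\le1/100$. In that case, $\mathcal P$ and $\mathcal H$ are within Hausdorff distance $20\eps_3D$ (Corollary~\ref{cor:haus}). For $n\ge3$ and condition number at most $\kappa$, Theorem~\ref{thm:class} states that
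\[
\eps_3\le\eps_m\le\beta\le C\kappa^2\eps_3\qquad(m\ge3),
\]
and that the sublevel sets are $n^{C\sqrt\kappa\,\eps_3}$-ellipsoidal when $\sqrt\kappa\,\eps_3\le1/4$. Theorem~\ref{thm:norm} is the counterpart for norms, and Theorem~\ref{thm:sharp} shows that the dependence on $n$ cannot be improved.

\section{Problem 1: From Three Functions to Many}
A \emph{configuration of size $m$} is a list of admissible pairs $(v_1,g_1),\ldots,(v_m,g_m)$ with $0\in\conv\{g_1,\ldots,g_m\}$.

\begin{lemma}\label{lem:basic}
(i) The number $\eps_m$ is the supremum of $d(0,\conv\{v_i\})/\max_i\|v_i\|$ over configurations of size $m$.\\
(ii) For every $f\in\F$ and $g\ne0$, there is a unit vector $v$ such that $\nabla f(x_f^*+v)$ is a positive multiple of $g$.
\end{lemma}
\begin{proof}
We have $x\in\mathcal P$ if and only if $0\in\conv\{\nabla f_i(x)\}$. If $x$ is one of the $x_i^*$, then \eqref{eq:escape} is trivial. Otherwise the pairs $(x-x_i^*,\nabla f_i(x))$ form a configuration. By translation invariance, every configuration arises in this way, up to positive multiples of the $g_i$. This proves (i).

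For (ii), strict convexity gives $v^T\nabla f(x_f^*+v)>0$. The normalized gradient is therefore a map of the unit sphere to itself that is homotopic to the identity, and so it is onto.
\end{proof}

We say that a configuration has \emph{margin} $\delta$ along a unit vector $w$ if $\|v_i\|\le1$ and $w^Tv_i\ge\delta$ for all $i$. If its size is $m$, this implies $\eps_m\ge\delta$. Conversely, replacing every $f(x)$ in $\F$ by $f(Rx)$, with a common $R>0$, changes none of $\eps_m$, $\beta$ and $\kappa$. Hence, given $0<\delta<\eps_m$, we may assume after such a dilation that a configuration of size $m$ and margin $\delta$ exists.

Until the end of the proof of Theorem~\ref{thm:three}, we fix $\eps>0$ with $\eps_3\le\eps\le1/100$. The next lemma merges two pairs into one. Merging always costs little margin, and it \emph{gains} margin if the two displacements partly cancel. A similar use of cancellation underlies Kalton's theorem that homogeneous, approximately additive functionals on Hilbert space are close to linear ones \cite{Kalton}. Here we control only the directions of the gradients, and we argue directly.

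\begin{lemma}\label{lem:merge}
Let $(v_1,g_1)$ and $(v_2,g_2)$ be admissible, with $\|v_i\|\le1$ and $w^Tv_i\ge\delta>\eps$ for a unit vector $w$.\\
(i) For every $g\in[g_1,g_2]$, there is an admissible $(v,g)$ with $\|v\|=1$ and $w^Tv\ge0.96\,\delta-4\eps$.\\
(ii) If $\|v_1+v_2\|\le3/2$ and $\delta\ge16\eps$, then for some $g\in[g_1,g_2]$ there is an admissible $(v,g)$ with $\|v\|=1$ and $w^Tv\ge\delta+\eps/8$.
\end{lemma}
\begin{proof}
Since $\delta>\eps_2$, the segment $[g_1,g_2]$ does not contain $0$. Fix $f\in\F$. For $g\in[g_1,g_2]$, let $U(g)$ be the set of unit vectors $u$ for which $\nabla f(x_f^*+u)$ is a positive multiple of $-g$. It is nonempty by Lemma~\ref{lem:basic}. For $u\in U(g)$, the pairs $(v_1,g_1)$, $(v_2,g_2)$, $(u,-g)$ form a configuration, so some $\lambda\in\Delta_3$ satisfies
\begin{equation}
\|\lambda_1v_1+\lambda_2v_2+\lambda_3u\|\le\eps. \label{eq:triple}
\end{equation}
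Choose a unit vector $v$ with $(v,g)$ admissible. The pairs $(u,-g)$, $(v,g)$ also form a configuration. The point of $[u,v]$ nearest to the origin is its midpoint, so $\|u+v\|\le2\eps$. Thus \eqref{eq:triple} implies
\begin{equation}
\|\lambda_3v-\lambda_1v_1-\lambda_2v_2\|\le(1+2\lambda_3)\eps. \label{eq:match}
\end{equation}

Put $t=\lambda_3$ and write $\lambda_1v_1+\lambda_2v_2=(1-t)p$ with $p\in[v_1,v_2]$. Suppose that $\|p\|\le\theta$. The triangle inequality in \eqref{eq:match} gives $t\le(\theta+\eps)/(1+\theta-2\eps)$. Taking the inner product with $w$ gives
\[
t\,w^Tv\ge(1-t)\delta-(1+2t)\eps .
\]
Since $\delta>\eps$, this forces $t>0$, and we obtain
\begin{equation}
w^Tv\ge\frac{1+\theta-2\eps}{\theta+\eps}\,(\delta-\eps)-\delta-2\eps. \label{eq:gain}
\end{equation}
For $\theta=1$ the fraction is at least $1.96$, which proves (i).

For (ii), let $A_+$ be the set of $g\in[g_1,g_2]$ for which \eqref{eq:triple} holds with some $u\in U(g)$ and some $\lambda\in\Delta_3$ with $\lambda_1\ge\lambda_2$. Define $A_-$ in the same way with $\lambda_1\le\lambda_2$. These sets cover the segment, and they are closed by compactness and the continuity of $\nabla f$. The configuration $(v_1,g_1)$, $(u,-g_1)$ allows $\lambda_2=0$, so $g_1\in A_+$. Likewise $g_2\in A_-$. By connectedness, some $g$ belongs to both sets.

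Fix $v$ for this $g$. The set of $\lambda\in\Delta_3$ that satisfy \eqref{eq:match} is convex, and so it contains a point with $\lambda_1=\lambda_2$. We may then take $p=(v_1+v_2)/2$ and $\theta=3/4$. The fraction in \eqref{eq:gain} is now at least $2.275$, and
\[
w^Tv\ge\delta+0.275\,\delta-4.275\,\eps\ge\delta+\eps/8 .
\]
\end{proof}

The gain in part (ii) creates a range of values that no escape ratio can take.

\begin{lemma}\label{lem:gap}
For every $m$, either $\eps_m\le16\eps$ or $\eps_m>1/4$.
\end{lemma}
\begin{proof}
Suppose that $16\eps<\eps_m\le1/4$. Take any $\delta\in(16\eps,\eps_m)$ and a configuration of size $m$ with margin $\delta$ along $w$. Put $s=\eps/16$, and call the index $i$ \emph{low} if $w^Tv_i<\delta+2s$.

Suppose that two low indices $i,j$, possibly equal, satisfy $\|v_i+v_j\|\le3/2$. Lemma~\ref{lem:merge}(ii) gives an admissible $(v,g)$ with $\|v\|=1$, $w^Tv\ge\delta+2s$ and $g=\alpha g_i+(1-\alpha)g_j$ for some $\alpha\in[0,1]$. We claim that $(v,g)$ can replace pair $i$ or pair $j$. This is clear if $i=j$. Otherwise, take $\omega\in\Delta_m$ with $\sum_k\omega_kg_k=0$. Transfer weight from $g_i$ and $g_j$ to $g$, in the proportions $\alpha$ and $1-\alpha$, until one of the two old weights is zero, and delete that pair. The result is a configuration of size $m$ and margin $\delta$ with one fewer low index.

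After at most $m$ replacements, all low $i,j$ satisfy $\|v_i+v_j\|>3/2$, and hence $v_i^Tv_j>1/8$. If no index is low, the margin is $\delta+2s$. Otherwise let $j$ be low, and put $w'=w+sv_j$. Then $w'^Tv_i\ge\delta+s/8$ if $i$ is low, and $w'^Tv_i\ge\delta+s$ if it is not. Also,
\[
\|w'\|\le1+s(\delta+2s)+s^2/2\le1+s/3 .
\]
Since $\delta\le1/4$, the margin along $w'/\|w'\|$ is at least
\[
\frac{\delta+s/8}{1+s/3}\ge\delta+\frac{s}{25}.
\]
In both cases $\eps_m\ge\delta+s/25$. Letting $\delta$ tend to $\eps_m$ gives a contradiction.
\end{proof}

\begin{theorem}\label{thm:three}
Let $\F$ be a class on $\R^n$ with $\eps_3\le1/100$. Then $\eps_m\le16\,\eps_3$ for every $m$.
\end{theorem}
\begin{proof}
We prove $\eps_m\le16\eps$ by induction, the case $m\le3$ being clear. Suppose that $\eps_{m-1}\le16\eps<\eps_m$. Take $\delta\in(16\eps,\eps_m)$ and a configuration of size $m$ and margin $\delta$. Let $\sum_i\omega_ig_i=0$ with $\omega\in\Delta_m$ and, after reordering, $\omega_1>0$. Replace the first two pairs by the pair that Lemma~\ref{lem:merge}(i) gives for $g=(\omega_1g_1+\omega_2g_2)/(\omega_1+\omega_2)$. This yields a configuration of size $m-1$, so
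\[
0.96\,\delta-4\eps\le\eps_{m-1}\le16\eps .
\]
Hence $\eps_m\le21\eps<1/4$, contradicting Lemma~\ref{lem:gap}. Finally, take $\eps=\eps_3$ if $\eps_3>0$, and let $\eps$ tend to zero otherwise.
\end{proof}

The theorem also leads to the reverse inclusion between $\mathcal P$ and $\mathcal H$.

\begin{corollary}\label{cor:haus}
If $\eps_3\le1/100$, then for all $m$ and all $f_1,\ldots,f_m\in\F$, the Hausdorff distance between $\mathcal P$ and $\mathcal H$ is at most $20\eps_3D$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:three} and \eqref{eq:diam}, $d(x,\mathcal H)\le20\eps_3D$ for $x\in\mathcal P$. Now fix $y\in\mathcal H$. The minimizer $x(\omega)$ of $\sum_i\omega_if_i$ is unique and bounded in $\omega$, so it is continuous on $\Delta_m$. Map $\omega$ to the set of $\omega'\in\Delta_m$ that minimize
\[
\textstyle\sum_i\omega_i'\,(x(\omega)-y)^T(x_i^*-y).
\]
By Kakutani's theorem this map has a fixed point $\omega$. The minimum is nonpositive because $y\in\mathcal H$. Thus all $x_i^*$ with $\omega_i>0$ lie in the set $\{z:(x(\omega)-y)^T(z-y)\le0\}$, and their convex hull is at distance at least $\|x(\omega)-y\|$ from $x(\omega)$. Applying the first inclusion to these functions gives $\|x(\omega)-y\|\le20\eps_3D$.
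\end{proof}

For such a class, suppose that the nodes run a Byzantine vector consensus protocol \cite{VG} on their local minimizers. The output lies in the hull of the non-faulty minimizers, and is therefore within $20\eps_3D$ of the minimizer of a weighted sum of the non-faulty functions.

The next example illustrates Theorem~\ref{thm:three} and its limits.

\begin{lemma}\label{lem:example}
Let $p\ge2$, and let $\F$ consist of the translates of $\sum_k|x_k|^p$. In every dimension, $\eps_2=0$ and $\eps_3\le0.35\,(p-2)/(p-1)$. If $p>3$, then $\eps_n\to1$ as $n\to\infty$.
\end{lemma}
\begin{proof}
Let $x$ minimize $\sum_i\omega_if_i$. Take $\lambda\in\Delta_m$ with $\lambda_i$ proportional to $\omega_i^{1/(p-1)}$, and put $u_i=\lambda_i(x-x_i^*)$. Optimality means that $\sum_i|u_{ik}|^{p-2}u_{ik}=0$ in each coordinate $k$. For $m=2$ this gives $u_1+u_2=0$, so $x\in\mathcal H$.

For $m=3$, up to order and a common sign, the three entries in coordinate $k$ are $a$, $b$ and $-(a^{p-1}+b^{p-1})^{1/(p-1)}$, with $a,b\ge0$. The modulus of the last is between $q(a+b)$ and $a+b$, where $q=2^{-(p-2)/(p-1)}$. Hence $|\sum_iu_{ik}|\le\frac{1-q}{1+q}\sum_i|u_{ik}|$, and so $\|\sum_iu_i\|\le\frac{1-q}{1+q}\sum_i\|u_i\|$. It follows that $\eps_3\le\frac{1-q}{1+q}\le\frac12\ln\frac1q$, which gives the stated bound.

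Finally, take $x_i^*=e_i$ for $i=1,\ldots,n$. The minimizer of the sum is $(t,\ldots,t)$ with $t=1/(1+(n-1)^{1/(p-1)})$. Its distance to $\mathcal H$ is $\sqrt n\,(t-1/n)$, which tends to infinity if $p>3$, while $D=\sqrt2$.
\end{proof}

For $2<p\le2.02$ this class has no finite condition number, yet $\mathcal P$ is within $7(p-2)D$ of $\mathcal H$ for all $m$ and $n$. The case $p=4$ shows that $\eps_3$ cannot be replaced by $\eps_2$ in Theorem~\ref{thm:three}. It also shows that the hypothesis $\eps_3\le1/4$ does not give any dimension-free bound on $d(x,\mathcal H)/D$.

\section{Problem 2: Classes with Small Escape Ratio}
Throughout this section, $n\ge3$. We first study a single body $K$, which will later be a sublevel set. Let $K_s\triangleq(K-K)/2$. We say that $K$ has \emph{defect at most $\eta$} if, for all nonzero $y_1,y_2,y_3$ with $0\in\conv\{y_1,y_2,y_3\}$,
\begin{equation}
\conv\{\psi_K(y_1),\psi_K(y_2),\psi_K(y_3)\}\cap\eta K_s\ne\emptyset. \label{eq:defect}
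\end{equation}
We write $h$ and $\psi$ for $h_{K_s}$ and $\psi_{K_s}$. Then $h$ is a norm, $\psi$ is odd, $\psi(y)^Ty=h(y)$, and $|q^Te|\le\eta h(e)$ for all $q\in\eta K_s$ and $e\in\R^n$. The first step is a reduction to symmetric bodies.

\begin{lemma}\label{lem:sym}
If $K$ has defect at most $\eta$, then $|h_K-h|\le2\eta h$ and $\psi_K(y)-\psi(y)\in4\eta K_s$ for all $y\neq0$. Consequently, $K_s$ has defect at most $5\eta$.
\end{lemma}
\begin{proof}
The function $o=h_K-h$ is odd, and $\psi_K(\pm y)=\nabla o(y)\pm\psi(y)$. Apply \eqref{eq:defect} to $y,-y,-y$ with $h(y)=1$. This gives a scalar $t$ with
\begin{equation}
\nabla o(y)+t\psi(y)\in\eta K_s. \label{eq:odd}
\end{equation}
If $e$ is tangent to $\{h=1\}$ at $y$, then $\psi(y)^Te=0$, so $|\nabla o(y)^Te|\le\eta h(e)$. Integrating along a half circle from $y$ to $-y$ gives $2|o(y)|\le4\eta$. The inner product of \eqref{eq:odd} with $y$ gives $|o(y)+t|\le\eta$. Hence $|t|\le3\eta$ and $\nabla o(y)\in4\eta K_s$.
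\end{proof}

The next lemma is a quantitative form of the characterization of inner product spaces by additivity of orthogonality \cite{James}. It uses the third dimension to construct reflections that almost preserve $h$.

\begin{lemma}\label{lem:plane}
Let $K=-K$ have defect at most $\eta$. On every two-dimensional subspace $Y$, there is an inner product norm with $h\le|\cdot|\le e^{120\eta}h$.
\end{lemma}
\begin{proof}
By John's theorem we may assume that $\eta\le1/15$. Fix $z\ne0$, and let $Z=\{x:\psi(z)^Tx=0\}$. For nonzero $x\in Z$, applying \eqref{eq:defect} to $x$, $z$, $-x-z$ gives $\lambda\in\Delta_3$ with
\[
\lambda_1\psi(x)+\lambda_2\psi(z)-\lambda_3\psi(x+z)\in\eta K .
\]
The inner products with $x$ and with $z$ give $\lambda_1\le\lambda_3+\eta$ and $\lambda_2\le\lambda_1+\lambda_3+\eta$. Thus $1\le4\lambda_3+3\eta$, so $\lambda_3\ge1/5$. It follows that
\begin{equation}
|\psi(x+z)^Te|\le5\eta h(e) \label{eq:tangent}
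\end{equation}
whenever $e\in Z$ and $\psi(x)^Te=0$.

Since $\dim Z\ge2$, we can move $x$ to $-x$ within $Z$ along a half circle on which $h$ is constant. Its length is at most $4h(x)$, and \eqref{eq:tangent} applies to its tangent vectors. Therefore
\[
h(z-x)\le h(z+x)+20\eta h(x).
\]
Moreover $h(z)=\psi(z)^T(z+x)\le h(z+x)$, so $h(x)\le2h(z+x)$. The same estimates hold for every nonzero multiple of $z$. Let $R_z$ be the linear involution that fixes $z$ and is $-I$ on $Z$. With $A=1+40\eta$, we have shown that
\[
A^{-1}h(y)\le h(R_zy)\le A\,h(y)\quad\text{for all }y .
\]

Fix coordinates on $Y$, let $B=\{u\in Y:h(u)\le1\}$, and define an inner product norm on $Y$ by
\[
|y|^2=\int_B\det(y,u)^2\,du .
\]
For $z\in Y$, the map $R_z$ preserves $Y$ and has determinant $-1$ there. Since $R_zB\subseteq AB$,
\[
|R_zy|^2=\int_{R_zB}\det(y,u)^2\,du\le A^4|y|^2 .
\]
Let $y,y'\in Y$ be linearly independent. As $z$ moves along $[y,y']$, the continuous function $\det(R_zy,y')$ goes from $\det(y,y')$ to $-\det(y,y')$. For some $z$, therefore, $R_zy$ is a multiple of $y'$, and
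\[
\frac{|y'|}{h(y')}=\frac{|R_zy|}{h(R_zy)}\le A^3\frac{|y|}{h(y)} .
\]
Since $A^3\le e^{120\eta}$, a multiple of $|\cdot|$ is the required norm.
\end{proof}

The passage from planes to larger subspaces is the argument of Kwapie\'n \cite{Kwapien} and of Figiel, Lindenstrauss and Milman \cite{FLM}. We include it because we need a bound without a leading constant.

\begin{lemma}\label{lem:space}
Let $K=-K$ have defect at most $\eta$. On every subspace $Y$ of dimension $k\ge2$, there is an inner product norm with $h\le|\cdot|\le k^{C\eta}h$.
\end{lemma}
\begin{proof}
Put $A=e^{240\eta}$. By Lemma~\ref{lem:plane} and the parallelogram law, $\frac12[h(y+y')^2+h(y-y')^2]$ is within a factor $A$ of $h(y)^2+h(y')^2$. Identify $Y$ with $\R^k$. For a positive semidefinite matrix $S$, let $\Gamma(S)=\mathbb E\,h(\xi)^2$, where $\xi$ is a centered Gaussian vector with covariance $S$. By adding independent Gaussian vectors and using their symmetry, we see that $\Gamma(S+S')$ is within a factor $A$ of $\Gamma(S)+\Gamma(S')$. Also, $\Gamma$ is positively homogeneous and $\Gamma(yy^T)=h(y)^2$.

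Let $\mathcal A=\conv\{yy^T:y\in Y,\ h(y)=1\}$. By Carath\'eodory's theorem, each $S\in\mathcal A$ is a convex combination of at most $2^j$ such matrices, where $j=\lceil\log_2(k(k+1)/2+1)\rceil$. Halving this sum $j$ times gives $A^{-j}\le\Gamma(S)\le A^j$.

For $M>A^{2j}$, the compact convex set $[0,1]\mathcal A$ is therefore disjoint from the closed convex set $[M,\infty)\mathcal A$. The first set contains $0$, so strict separation gives a symmetric matrix $Q$ with $1/M<y^TQy<1$ whenever $h(y)=1$. The norm $|y|=(My^TQy)^{1/2}$ satisfies $h\le|\cdot|\le\sqrt M\,h$. Let $M$ decrease to $A^{2j}$, pass to a convergent subsequence of these norms, and note that $A^j\le k^{C\eta}$.
\end{proof}

For general convex functions, closeness of order $\eta$ gives closeness of the gradients only of order $\sqrt\eta$. A second use of \eqref{eq:defect} removes this loss.

\begin{lemma}\label{lem:skew}
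Let $K=-K$ have defect at most $\eta$. If $h(y)=h(y')=1$, then $|\psi(y)^Ty'-\psi(y')^Ty|\le C\eta$.
\end{lemma}
\begin{proof}
The left side is at most $2$, so we may assume that $\eta$ is below a small absolute constant. Take a three-dimensional subspace $Y$ containing $y$ and $y'$. By Lemma~\ref{lem:space}, it has an inner product $\langle\cdot,\cdot\rangle$ with $h\le|\cdot|\le(1+C\eta)h$. For nonzero $u\in Y$, define $G(u)\in Y$ by $\langle G(u),e\rangle=\psi(u)^Te$ for all $e\in Y$. Then $|G(u)|\le1$ and $\langle G(u),u/|u|\rangle\ge1-C\eta$, so
\begin{equation}
G(u)=u/|u|+O(\sqrt\eta). \label{eq:rough}
\end{equation}

Let $z,a,b$ be an orthonormal basis of $Y$, and put $x=x(t)=a\cos t+b\sin t$. For each $t$, applying \eqref{eq:defect} to $z+x$, $z-x$, $-z$ gives $\lambda\in\Delta_3$ with
\begin{equation}
\lambda_3G(z)=\lambda_1G(z+x)+\lambda_2G(z-x)+O(\eta). \label{eq:avg}
\end{equation}
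Comparing the components along $z$ and $x$ by means of \eqref{eq:rough}, we get $\lambda_3=\sqrt2-1+O(\sqrt\eta)$ and $\lambda_i/\lambda_3=1/\sqrt2+O(\sqrt\eta)$ for $i=1,2$.

The derivative $\dot x$ is orthogonal to $z$ and $x$, so $\langle G(z\pm x),\dot x\rangle=O(\sqrt\eta)$. In the component of \eqref{eq:avg} along $\dot x$, the two errors of order $\sqrt\eta$ thus multiply, and
\[
\langle G(z),\dot x\rangle=\frac1{\sqrt2}\frac{d}{dt}\big[h(z+x)-h(z-x)\big]+O(\eta).
\]
Integrate over $[0,\pi]$. Since $h(z\pm a)=\sqrt2+O(\eta)$, we obtain $\langle G(z),a\rangle=O(\eta)$. This holds for every unit vector $a$ orthogonal to $z$, and $\langle G(z),z\rangle=1+O(\eta)$. Hence $G(z)=z+O(\eta)$ for every unit vector $z$. Both $\psi(y)^Ty'$ and $\psi(y')^Ty$ therefore equal $\langle y,y'\rangle+O(\eta)$.
\end{proof}

We can now solve Problem 2 for well-conditioned classes.

\begin{theorem}\label{thm:class}
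Let $n\ge3$, and let $\F$ be a class with condition number at most $\kappa$.\\
(i) For all $m\ge3$, we have $\eps_3\le\eps_m\le\beta\le C\kappa^2\eps_3$.\\
(ii) If $\sqrt\kappa\,\eps_3\le1/4$, then for all $f\in\F$ and $c>0$, the set
\begin{equation}
K=\{v:f(x_f^*+v)\le f(x_f^*)+c\} \label{eq:level}
\end{equation}
is $n^{C\sqrt\kappa\,\eps_3}$-ellipsoidal.
\end{theorem}
\begin{proof}
The set \eqref{eq:level} is a body. With $R=\sqrt{2c/\sigma}$, both $K$ and $K_s$ lie between $\bar{\mathcal B}_{R/\sqrt\kappa}$ and $\bar{\mathcal B}_R$. Each pair $(\psi_K(y),y)$ is admissible. By Lemma~\ref{lem:basic}(i), $K$ has defect at most $\eta=\sqrt\kappa\,\eps_3$. Part (ii) follows from Lemma~\ref{lem:sym} and from Lemma~\ref{lem:space} applied to $K_s$, because $(1+2\eta)/(1-2\eta)\le n^{C\eta}$ for $\eta\le1/4$.

To prove $\eps_m\le\beta$, take a configuration with margin $\delta>0$ along $w$. By Lemma~\ref{lem:basic}(ii), there is an admissible $(v',w)$ with $\|v'\|=1$. Since $0\in\conv\{g_i\}$, some $i$ has $g_i^Tv'\le0$. Then \eqref{eq:beta} gives $\delta\le w^Tv_i\le\beta$.

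It remains to bound $\beta$. As $\beta\le1$, we may assume that $\kappa^2\eps_3$ is below a small absolute constant. Let $(v,g)$ and $(v',g')$ satisfy the hypothesis of \eqref{eq:beta}. After rescaling and dilating, $\|g\|=\|g'\|=\|v'\|=1$. Choose $K$ as in \eqref{eq:level} with $R=1$. The pairs $(v,g)$, $(\psi_K(-g),-g)$ form a configuration, so
\[
\|\lambda v+(1-\lambda)\psi_K(-g)\|\le\eps_3
\]
for some $\lambda\in[0,1]$. Since $\|v\|\le1$ and $\|\psi_K(-g)\|\ge\kappa^{-1/2}$, we have $\lambda\ge1/(4\sqrt\kappa)$. By Lemma~\ref{lem:sym},
\[
v=\mu\psi(g)+O(\kappa\eps_3),\qquad0\le\mu\le4\sqrt\kappa .
\]
In the same way, $v'=\mu'\psi(g')+O(\kappa\eps_3)$, where $\mu'\ge1/2$ because $\|v'\|=1$ and $\|\psi(g')\|\le1$.

Now $g^Tv'\le0$ gives $\psi(g')^Tg\le C\kappa\eps_3$. Both $h(g)$ and $h(g')$ lie in $[\kappa^{-1/2},1]$, so Lemma~\ref{lem:skew}, applied to $K_s$ with $g/h(g)$ and $g'/h(g')$, gives $\psi(g)^Tg'\le C\kappa^{3/2}\eps_3$. Hence $g'^Tv\le C\kappa^2\eps_3$.
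\end{proof}

The condition number disappears when distances are measured in the norm that defines the functions. Let $X=(\R^n,\|\cdot\|_X)$ be smooth and strictly convex, and put $J=\nabla\|\cdot\|_X$. Let $\eps_m(X)$ be the escape ratio of the translates of $\|\cdot\|_X^2$, with both sides of \eqref{eq:escape} measured in $X$. Fermat--Weber points, which minimize $\sum_i\omega_i\|x-x_i^*\|_X$, have the same escape ratio: away from the points $x_i^*$, both sets of minimizers are described by $0\in\conv\{J(x-x_i^*)\}$. The \emph{skewness} of $X$, introduced by Fitzpatrick and Reznick \cite{FR}, is
\[
s(X)\triangleq\sup_{\|u\|_X=\|v\|_X=1}\big(J(u)^Tv-J(v)^Tu\big).
\]

\begin{theorem}\label{thm:norm}
Let $X$ be a smooth strictly convex normed space of dimension $n\ge3$. For all $m\ge3$,
\[
\eps_3(X)\le\eps_m(X)\le s(X)\le C\eps_3(X).
\]
Moreover, the unit ball of $X$ is $n^{C\eps_3(X)}$-ellipsoidal.
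\end{theorem}
\begin{proof}
Let $K$ be the unit ball. Then $h$ is the dual norm, and $J$ and $\psi$ are inverse bijections between the two unit spheres. Thus $K$ has defect at most $\eps_3(X)$. Lemma~\ref{lem:space} gives the last assertion, and Lemma~\ref{lem:skew} gives $s(X)\le C\eps_3(X)$.

Now take a configuration with $\max_i\|v_i\|_X=1$, and suppose that $\conv\{v_i\}$ is at distance $\delta>0$ from the origin in $X$. By separation, there is $u$ with $\|u\|_X=1$ and $J(u)^Tv_i\ge\delta$ for all $i$. Some $i$ has $J(v_i)^Tu\le0$, and for this $i$ we get $\delta\le J(u)^Tv_i\le s(X)\|v_i\|_X\le s(X)$.
\end{proof}

When $\eps_3(X)=0$, we recover the classical characterization of Euclidean norms among smooth strictly convex ones. We close by showing that both stability estimates have the right order. The examples perturb the exponent $2$, which is also the mechanism behind the twisted Hilbert space of Kalton and Peck \cite{KP}.

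\begin{theorem}\label{thm:sharp}
Let $n\ge3$.\\
(i) For $0<\tau\le1$, the space $X=\ell_{2+\tau}^n$ has $\eps_m(X)\le\tau$ for all $m$, and its unit ball is not $\Lambda$-ellipsoidal for any $\Lambda<n^{\tau/6}$.\\
(ii) For $0<\tau\le1/\ln n$, there is a class with condition number at most $4$ and with $\eps_m\le2\tau$ for all $m$, in which some sublevel set \eqref{eq:level} is not $\Lambda$-ellipsoidal for any $\Lambda<n^{\tau/21}$.
\end{theorem}
\begin{proof}
Put $p=2+\tau$. We use two observations. First, let $\chi$ be nonnegative and nondecreasing, with $\chi(b)\ge(b/a)^\tau\chi(a)$ for $a\ge b>0$. Then
\begin{equation}
ab\big(\chi(a)-\chi(b)\big)\le\tau a^2\chi(a)\,\frac ba\ln\frac ab\le\frac\tau e\,a^2\chi(a). \label{eq:chi}
\end{equation}
Second, suppose that $\mathcal E\subseteq K\subseteq\Lambda\mathcal E$, and that the boundary of $K$ contains all the points $e_k$ and $(\pm t,\ldots,\pm t)$. In the norm of $\mathcal E$, these points have length between $1$ and $\Lambda$. Averaging the squared length of $(\pm t,\ldots,\pm t)$ over the signs gives $\Lambda\ge\sqrt n\,t$.

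For (i), let $\chi(a)=a^\tau$, so that $J(u)_k=u_k\chi(|u_k|)$ on the unit sphere. Summing \eqref{eq:chi} over the coordinates gives $s(X)\le2\tau/e$, and Theorem~\ref{thm:norm} bounds $\eps_m(X)$. Taking $t=n^{-1/p}$ gives $\Lambda\ge n^{\tau/(2p)}\ge n^{\tau/6}$.

For (ii), take the translates of $f(x)=\sum_k\varphi(|x_k|)$, where $\varphi(0)=0$ and
\[
\varphi'(a)=a\chi(a),\quad\chi(a)=\big(\min\{1,\max\{a,n^{-1/2}\}\}\big)^\tau .
\]
The slopes of $\varphi'$ lie in $[e^{-1/2},2]$, so the condition number is at most $4$. If $\|v\|\le\|v'\|$, then \eqref{eq:chi} and $\chi\le1$ give
\[
\nabla f(v')^Tv-\nabla f(v)^Tv'\le\frac{2\tau}{e}\|v'\|^2 .
\]
Since $\|\nabla f(v')\|\ge e^{-1/2}\|v'\|$, we obtain $\eps_m\le\beta\le2\tau$.

For $n^{-1/2}\le a\le1$, we have $\varphi(a)=(a^p+\frac\tau2n^{-p/2})/p$. Define $t>0$ by
\[
(\sqrt n\,t)^p=n^{\tau/2}-\frac\tau2\Big(1-\frac1n\Big).
\]
The right side is at least $1+\frac\tau6\ln n$, because $1-\frac1n\le\frac23\ln n$ for $n\ge3$. Thus $n^{-1/2}\le t\le1$, and substitution gives $n\varphi(t)=\varphi(1)$. The second observation applies to $K=\{f\le\varphi(1)\}$ and yields
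\[
\Lambda^p\ge1+\frac\tau6\ln n\ge n^{\tau/7},
\]
where the last step uses $\tau\ln n\le1$. Since $p\le3$, the claim follows.
\end{proof}

With $\tau=1/\ln n$, part (ii) gives well-conditioned classes whose escape ratios tend to zero while their sublevel sets stay a fixed factor away from all ellipsoids. Thus the dimension-free bound of Theorem~\ref{thm:three} holds even though there is no dimension-free approximation by functions with ellipsoidal sublevel sets.

\section{Conclusions}
We examined how far the minimizer of a sum can be from the convex hull of the local minimizers, for translation-invariant classes of differentiable strictly convex functions. If the escape ratio for three functions is at most $1/100$, it controls the ratio for any number of functions in any dimension, and the hull then approximates the set of weighted minimizers from both sides. In dimension at least three, for well-conditioned classes and for smooth strictly convex norms, the escape ratio is equivalent to a two-point asymmetry. In these cases a small ratio $\eps$ places the sublevel sets within a factor $n^{O(\eps)}$ of ellipsoids, and this order is attained.

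We do not claim that the constant $16$ or the powers of $\kappa$ are optimal. The largest threshold on $\eps_3$ that guarantees a dimension-free bound on $d(x,\mathcal H)/D$ lies between $1/100$ and $1/4$, and its value remains open.

\end{document}
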